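# Optimal Non-Adaptive Equilibria for Group Testing and Contention Resolution with Selfish Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ selfish agents, $k$ of whom are active. Each active agent wants to be isolated by a query as early as possible. Adversarial Equilibria (AE) of latency $O(k\log(2n/k))$ were known for this game when agents adapt to public feedback with collision detection. For non-adaptive strategies, where an agent learns nothing but its own success, the best known latency for $k>3$ was $n$.

We prove that neither adaptivity nor collision detection is needed. Every non-adaptive algorithm for obedient agents with latency $T$ can be converted, in polynomial time, into a non-adaptive AE with latency $T+O(k+\log n+\sqrt T)$. Hence the optimal latency of a non-adaptive AE is $\Theta(k\log(2n/k))$ for all $2\le k\le n$. The price of stability is bounded by an absolute constant, and it tends to $1$ when $k$ and $n/k$ grow. We obtain the same latency when agents do not know $k$ and weigh configurations of all sizes. We also obtain it for adaptive strategies without collision detection, where it is again optimal.

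## 1 Introduction

In *Combinatorial Group Testing (CGT)*, a hidden set $K$ of $k$ out of $n$ elements has to be found from limited information about its intersections with queries, see Dorfman [1943] and Du and Hwang [2000]. If each element of $K$ must be revealed directly, by a query that isolates it, the task becomes *Contention Resolution (CR)* on a shared channel. The tree algorithm of Capetanakis [1979] solves it in $O(k\log(2n/k))$ rounds using collision detection. Komlós and Greenberg [1985] showed that the same bound can be reached with queries fixed in advance, provided that an element withdraws once it has been isolated.

We prove a counterpart of the Komlós–Greenberg theorem for selfish agents. The solution concept is the *Adversarial Equilibrium (AE)*: any deviation that helps an agent for some hidden set must hurt it for another.

**Closest related work and their relevance.** Chionas, Chlebus, Kowalski and Krysta [2023a] introduced AE for non-adaptive CR games. They found equilibria of latency $O(\log n)$ for $k=2,3$. For $k>3$ their latency is $n$, which bounds the price of stability (PoS) only by $n/\Theta(k\log(n/k))$.

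Chionas, Kowalski and Krysta [2023b] extended the framework to adaptive CGT. They reached $O(k\log(2n/k))$ for every known $k$, with PoS $O(\log k)$, using public feedback with collision detection. Without collision detection their adaptive equilibrium has latency $n$. They asked for efficient equilibria under simpler feedback, and in particular on channels without collision detection.

**Technical contributions.** Our main result, Theorem 3.1, answers their question when there is no public feedback at all. It turns an arbitrary non-adaptive algorithm into an equilibrium at an additive cost, and gives

$$\mathrm{PoS}\le 1+O\!\left(\frac1k+\frac1{\log(2n/k)}\right).$$

| Class | Previous AE latency | Optimal AE latency |
|---|---|---|
| non-adaptive, known $k$ | $n$, for $k>3$ † | $\Theta(k\log(2n/k))$, Thm. 3.1 |
| non-adaptive, agents weigh all sizes | – | $\Theta(k\log(2n/k))$, Thm. 4.1 |
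| adaptive, no collision detection | $n$ ‡ | $\Theta(k\log(2n/k))$, Thm. 5.1 |

Table 1: Our bounds, compared with Chionas et al. [2023a] (†) and [2023b] (‡). Logarithms are binary.

The difficulty is that non-adaptive agents cannot observe a deviation, and so cannot react to it. A deviator affects the others only by changing who is still waiting. We give a few agents, called *sentinels*, special strategies that turn this effect against the deviator. A handful of active sentinels can then jam the whole input algorithm. We therefore arrange the sentinels in a chain, in which each group is removed in advance unless the previous group jams its removal. Jamming the entire chain uses up all but at most four active agents.

**Extensions and applications.** Section 4 treats unknown $k$. Section 5 gives explicit equilibria, and treats adaptive agents without collision detection. The latter need a separate construction, because the deviator also hears the feedback.

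## 2 The Model, the Problem and the Preliminaries

The agents form the set $[n]=\{0,\dots,n-1\}$. A *configuration* is a set $K$ of $k\ge2$ active agents. A *non-adaptive strategy* of agent $i$ is an infinite binary sequence $s_i$, and an algorithm specifies one for each agent. The query of round $t$ is $Q_t=\{i:s_i[t]=1\}$.

Initially all active agents are *pending*. In round $t$, the pending members of $Q_t$ *transmit*. If exactly one does, it is *selected* and switches off. If two or more do, they *collide* and stay pending.

**Definition 1** (Latency). *The latency of $i$ in $K$ is the round in which $i$ is selected, or $\infty$. The latency of an algorithm is the maximum over all $K$ of size $k$ and all $i\in K$.*

A *schedule* is a finite sequence of queries. It *resolves* a set $A$ if, started with $A$ pending, it selects all of $A$.

### 2.1 Game-theoretic framework

Every agent minimizes its own latency, so only direct revealing counts. A *deviation* of $i$ is a strategy $\sigma\ne s_i$. It *joins* a round if it changes $0$ to $1$, and *skips* a round if it changes $1$ to $0$. A run without deviations is *honest*.

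A configuration containing $i$ is *improving* (*worsening*) if the latency of $i$ is strictly smaller (larger) under $\sigma$ than in the honest run. Following Chionas et al. [2023a], an algorithm is an $(n,k)$-*AE* if every deviation with an improving configuration of size $k$ has a worsening configuration of size $k$. The PoS is the least latency of an $(n,k)$-AE divided by the least latency of any algorithm in the same model.

### 2.2 Preliminaries

We use two published results.

- For all $2\le k\le n$, some schedule of length $O(k\log(2n/k))$ resolves every $k$-set (Komlós and Greenberg [1985]).
- A schedule $S_4$ of length $O(\log n)$ that resolves every set of at most four agents can be constructed in polynomial time (Porat and Rothschild [2011]).

**Lemma 1.** *A schedule that resolves $B$ resolves every $A\subseteq B$, even if further queries are inserted into it.*

*Proof.* If a query selects $x$ from $B$, it meets $A$ in $\{x\}$ or in $\emptyset$. So each query preserves the inclusion between the two pending sets. An inserted query can only shrink the smaller one. $\square$

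The next bound is known for selective families, which handle all sizes up to $k$ (Clementi et al. [2001]). We give a proof for size exactly $k$.

**Lemma 2.** *Every non-adaptive algorithm, and every adaptive algorithm whose feedback does not distinguish silence from collision, has latency $\Omega(k\log(2n/k))$.*

*Proof.* Let $m$ be the latency, and let $Q_1,\dots,Q_m$ be the queries asked while nobody has been selected. Every $k$-set meets one of them in exactly one element.

Put $N=\binom n{\lfloor k/2\rfloor}$. At least $2^{-m}N$ sets of size $\lfloor k/2\rfloor$ have the same parities of intersection with the queries. Their symmetric differences with a fixed one of them are distinct, have size at most $k$, and meet every query evenly. At least $4^{-m}N$ of these differences meet exactly the same queries.

If $4^{-m}N>2^k$, the union of these sets has more than $k$ elements. Extend one of them to a $k$-subset of the union. This subset meets each query in zero or at least two elements, a contradiction. Hence $2m\ge\lfloor k/2\rfloor\log(2n/k)-k$. Together with $m\ge k$, this proves the lemma. $\square$

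**Exit rounds and blocks.** The *exit round* of an agent $z$ has query $\{z\}$. Afterwards $z$ is *retired*, meaning that it is added to every later query, forever. In an honest run a retired agent is never pending, so we omit retired agents when listing queries. If two retired agents are pending, nobody is ever selected again. We call this a *deadlock*.

Our algorithms are concatenations of schedules called *blocks*. For a given block, $V$ denotes the set of agents not retired before it. Its *sentinels* $Z\subseteq V$ are the agents whose exit rounds it contains. Its *passengers* are $P=V\setminus Z$.

**Definition 2** (Witness). *Fix a block and a deviation $\sigma$ of $i\in V$. For $i\in A\subseteq V$, compare the honest run and the run under $\sigma$, both started at the beginning of the block with $A$ pending. The set $A$ is a* witness *if one of the following holds:*

- *the honest run selects $i$ in a round of the block, and the other run has not selected $i$ by the end of that round;*
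- *under $\sigma$, two other agents reach a deadlock while $i$ is pending.*

*The deviation is* futile *if there is no $A$ for which it makes $i$ selected earlier.*

A deviation that agrees with $s_i$ before the exit round of $i$ is futile.

### 2.3 Two simple blocks

The first block is a form of the persistent round robin of Chionas et al. [2023a]. `Roll_Call`$(z_1,\dots,z_m)$ consists of the exit rounds of $z_1,\dots,z_m$, followed by the query $V$.

**Lemma 3.** *Suppose $\sigma$ first differs from $s_i$ in a roll call, before the exit round of $i$ if there is one. Then there is $G\subseteq Z$ with $2\le|G\cup\{i\}|\le3$ such that every $A$ with $G\cup\{i\}\subseteq A\subseteq Z\cup\{i\}$ is a witness.*

*Proof.* If the first difference is in the last round, take $G=\{z_m\}$. Agent $i$ skips a round in which it would be selected.

Otherwise $i$ joins the exit round of some $z_p$. Take $G=\{z_p,z_{p+1}\}$, or $G=\{z_m\}$ if $p=m$. Then $z_p$ stays pending. If $p=m$ or $i=z_{p+1}$, the honest run selects $i$ in the next round, in which $z_p$ now transmits. In the remaining case $z_p$ and $z_{p+1}$ reach a deadlock. $\square$

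The second block, `Pair_Code`, handles two agents, a case already solved by Chionas et al. [2023a]. Let $|V|\ge2$ and $m=\lfloor\log|V|\rfloor$. Take all binary words of length $m$, and replace each of the $|V|-2^m$ lexicographically largest by its two one-bit extensions. Give each $i\in V$ a different word $w_i$. Agent $i$ follows $w_i$ and then transmits forever.

Every infinite binary sequence begins with exactly one of these words. If at most two agents are pending, each pending agent $i$ is selected by round $|w_i|+1\le m+2$.

**Lemma 4.** *A deviation in* `Pair_Code` *that helps $i$ for some pending set of size at most two has a witness of size two.*

*Proof.* Such a deviation cannot begin with $w_i$, so it begins with $w_j$ for some $j\ne i$. Take $A=\{i,j\}$. Under $\sigma$, nobody is selected in the first $|w_j|$ rounds, and $j$ transmits in the next one.

The honest run selects $i$ by round $|w_j|+1$. This is clear if $|w_i|\le|w_j|$. Otherwise $w_i$ has a $1$ at the first position where the two words differ, and $i$ is selected there. $\square$

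## 3 Optimal non-adaptive equilibrium with known size $k$

We describe two blocks that carry a given schedule $R=(R_1,\dots,R_L)$. In both, the queries of $R$ are first intersected with the set of passengers.

**The ladder.** `Ladder`$(R)$ has sentinels $z_1,\dots,z_{2L+3}$. For $t=1,\dots,L$, its *period* $t$ has four rounds:

- (a) the exit round of $z_{2t-1}$;
- (b) the exit round of $z_{2t}$;
- (c) the query $R_t\cup Z$;
- (d) the query $V\setminus\{z_{2t+1}\}$.

It ends with `Roll_Call`$(z_{2L+1},z_{2L+2},z_{2L+3})$. We call $z_{2L+2}$ and $z_{2L+3}$ its *keys*.

**The grid.** The ladder has more sentinels than the schedule it carries has queries. `Grid`$(R)$ needs only $O(\sqrt L)$ sentinels.

Put two empty queries in front of $R$, obtaining $R'_1,\dots,R'_{L+2}$, and let $q=\lceil\sqrt{L+2}\,\rceil$. Assign distinct cells $(x_t,y_t)\in\{1,\dots,q\}^2$ to these queries, starting with $(1,1)$ and $(2,2)$. The sentinels are $Z=X^1\cup X^2\cup Y$, where

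$$X^c=\{\alpha^c_1,\dots,\alpha^c_q,\beta^c_1,\dots,\beta^c_q\}\quad(c=1,2),\qquad Y=\{z_1,\dots,z_7\}.$$

The block has three parts:

- (I) the queries $R'_t\cup\big(Z\setminus\{\alpha^1_{x_t},\alpha^2_{x_t},\beta^1_{y_t},\beta^2_{y_t}\}\big)$, for $t=1,\dots,L+2$;
- (II) `Ladder`$(P\cup X^2,\;P\cup X^1)$ with sentinels $Y$;
- (III) a roll call of $X^1\cup X^2$.

Its keys are $z_6$ and $z_7$. It has $m=4q+7$ sentinels and length $L+m+8$.

**Lemma 5.** *The following hold in honest runs.*

*(i) Suppose a grid, or a ladder with $R_1=\emptyset$, starts with at most one pending sentinel. Then its passengers execute $R$, with further queries inserted.*

*(ii) Suppose a grid or a ladder starts with exactly its two keys and a set $A\subseteq P$ pending, where $|A|\ge2$. Then it ends with exactly $A$ pending.*

*Proof.* (i) In a grid, a lone sentinel transmits alone in one of the first two rounds. In a ladder, it is selected by round (c) of period 1. No sentinel interferes afterwards.

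(ii) Until their own exit rounds, the keys collide in every round that is not an exit round. Every later round is an exit round or has query $V$. So no member of $A$ is selected. $\square$

**The chain.** `Chain`$(w,S)$ consists of $w$ consecutive grids with disjoint sets of sentinels. The last grid carries $S$. Every other grid carries the singleton queries $\{z\}$, one for each sentinel $z$ of the next grid. For $w=0$ the chain is empty.

**Lemma 6.** *Let $w\ge1$ and let $S$ have length $T$. Then* `Chain`$(w,S)$ *has $O(w+\sqrt T)$ sentinels and length $T+O(w+\sqrt T)$. Started with a pending set that $S$ resolves, it either resolves this set or selects at least $2w$ agents.*

*Proof.* Let grid $j$ have $m_j$ sentinels. Then $m_w=O(\sqrt T)$, and for $j<w$,

$$m_j\le4\sqrt{m_{j+1}+2}+11\le m_{j+1}/2+20.$$

Thus $\sum_jm_j\le2m_w+40w$. The length is at most $T+2\sum_jm_j+8w$.

If every grid starts with at least two pending sentinels, then $2w$ agents are selected. Otherwise some grid starts with at most one. By Lemma 5(i) and induction, every later grid starts with none. The last grid then executes $S$, and Lemma 1 applies. $\square$

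**Algorithm 1:** `Sentinel_Chain`$(n,k,S)$, for $k\ge3$ and $W=\lfloor(k-1)/2\rfloor$

---

1. A roll call of a set $D$ of $k$ agents.
2. `Chain`$(W-1,S)$.
3. A ladder carrying the empty query followed by $S_4$.
4. If $k$ is even, `Pair_Code`.

---

The sentinel sets are disjoint and otherwise arbitrary. If $[n]$ is too small to supply them and two more agents, the algorithm is a roll call of $[n]$ instead. For $k=2$ it is `Pair_Code` alone.

**Theorem 3.1.** *Let $2\le k\le n$, and let $S$ be a schedule of length $T$ that resolves every $k$-set. Then* `Sentinel_Chain`$(n,k,S)$ *is a non-adaptive $(n,k)$-AE with latency at most*

$$T+O(k+\log n+\sqrt T).$$

*It can be computed from $S$ in time polynomial in $n$ and $T$.*

The proof is in Section 6.

**Corollary 3.2.** *For all $2\le k\le n$, the optimal latency of a non-adaptive $(n,k)$-AE is $\Theta(k\log(2n/k))$, and the PoS is $1+O(1/k+1/\log(2n/k))$.*

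*Proof.* Take a shortest $S$. By the Komlós–Greenberg theorem and Lemma 2, $T=\Theta(k\log(2n/k))$. The additive term in Theorem 3.1 is then $O(k+\log(2n/k))$. $\square$

## 4 Equilibrium for unknown size $k$

An agent that does not know $k$ has to weigh configurations of different sizes. We show that one fixed algorithm is an equilibrium for such agents and has optimal latency for every $k$. This requirement is weaker than the *universal* AE of Chionas et al. [2023b], in which the improving and worsening configurations must have equal size.

**Theorem 4.1.** *For every $n$ there is a non-adaptive algorithm with the following properties for all $2\le k\le n$. Its latency on configurations of size $k$ is $O(k\log(2n/k))$. Every deviation with an improving configuration of size $k$ has a worsening configuration of size between $2$ and $8k$.*

*Proof.* Stage $p$ is a chain of $2^p$ grids carrying a Komlós–Greenberg schedule for $2^p$ agents. Include stages $p=1,2,\dots$ as long as $2^p\le n$ and the total length stays below $n$. Each sentinel has its own exit round, so there are enough agents. Finish with a roll call of all remaining agents.

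By Lemma 6, the first $p$ stages have total length $O(2^p\log(2n/2^p))$. Let $p=\lceil\log k\rceil$. If stage $p$ is included, it cannot select $2^{p+1}$ agents, so it resolves all pending agents. If it is not included, then $n=O(k\log(2n/k))$, and the whole algorithm has length at most $2n$.

Consider a deviation of $i$ with an improving configuration of size $k$. It first differs from $s_i$ in a block preceded by fewer than $2^{p+1}\le4(k-1)$ grids, and it is not futile there. By Lemma 3, or by Lemma 10 of Section 6, it has a witness $A$ with $2\le|A|\le5$. Add the keys of all earlier grids. By Lemma 5(ii), exactly $A$ is pending when the block starts. So this configuration is worsening, and its size is at most $8k$. $\square$

## 5 Extensions and applications

### 5.1 Explicit equilibria

Kowalski [2005] constructs, in polynomial time, schedules of length $O(k\log^cn)$ that resolve every $k$-set, for a constant $c>1$. Theorem 3.1 turns them into explicit non-adaptive equilibria with the same asymptotic latency.

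### 5.2 Adaptive agents without collision detection

In this subsection, all agents learn after each round whether it was a *success* (exactly one transmitter) or a *failure*. The proof works whether or not a success reports the transmitter's id. Strategies and deviations are arbitrary functions from feedback histories to $\{0,1\}$. As in Theorems 4.2 and 5.2 of Chionas et al. [2023b], a selected agent may continue to transmit. Its latency is the round of its first selection.

**Conventions.** A configuration is *compatible* with a history if its honest run produces that history. A *candidate* is an agent pending in some compatible configuration. The history determines whether a given honest active agent is pending. In our algorithms it also determines the number $r$ of pending agents.

If no configuration is compatible, everybody transmits forever. A *jam round* is one in which all active agents transmit.

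A *flip* is a join or a skip. A flip by $i$ is *void* if at least two other agents transmit in that round in every compatible configuration containing $i$. Void flips change nothing. So if $\sigma$ has an improving configuration, it makes a first non-void flip along the honest history of that configuration, at a prefix $h$ where $i$ is pending.

Every configuration that contains $i$ and is compatible with $h$ also produces $h$ under $\sigma$. We call the flip *deterred* if one of these configurations is worsening, however $\sigma$ continues. To prove that an algorithm is an AE, it suffices to deter all non-void flips.

**Grants.** A *grant* is an inclusion-maximal set of candidates containing at most one pending agent of each compatible configuration. Its members transmit. A member that then hears a failure transmits forever, which never happens in an honest run.

**Lemma 7.** *Every flip in a grant is deterred. If there are $m$ candidates, at most $m$ successive grants select all pending agents.*

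*Proof.* A member that skips gives up a certain selection. If a candidate $i$ joins, maximality gives a compatible configuration in which $i$ and a member of the grant are both pending. That member collides with $i$ and then transmits forever. Finally, no member of a grant is a candidate afterwards. $\square$

**Lemma 8.** *If $k\ge3$ and $r\le3$, all pending agents can be selected in $O(\log n)$ further rounds, with every non-void flip deterred.*

*Proof.* Let $\mathcal H$ be the current family of pending sets of compatible configurations. Repeat the following until nobody is pending.

1. Ask a query $Q$ that meets as many members of $\mathcal H$ as possible in exactly one element, and is inclusion-minimal with this property.
2. After a failure, make two jam rounds. After a success, ask grants until one fails.

A random query of density $1/r$ meets an $r$-set exactly once with probability at least $4/9$. So each failure of $Q$ shrinks $\mathcal H$ by a constant factor. Since $|\mathcal H|\le n^3$ and there are at most three successes, the time bound follows.

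Flips in jam rounds are void, and Lemma 7 covers grants. If $i\in Q$, minimality gives $A\in\mathcal H$ with $A\cap Q=\{i\}$, which deters skipping.

Suppose $i\notin Q$ makes a non-void join, so that some $A\in\mathcal H$ containing $i$ has $|A\cap Q|\le1$. Some such $A$ has $|A\cap Q|=1$, since otherwise $Q\cup\{i\}$ would be better than $Q$. Consider the history after the corresponding success. Either $i$ is in the first grant, or by maximality that grant selects the only other pending agent in some compatible configuration containing $i$. In the latter case the second grant contains all candidates.

Thus in some configuration $Q$ succeeds and $i$ is selected within two more rounds. If $i$ joins, $Q$ fails and both rounds are jammed. $\square$

**The algorithm for $k\ge4$.** Let $T$ be the length of a Komlós–Greenberg schedule for $k$ agents, and put $L=2T+1$. Reserve sentinels $Z=\{b_t,b'_t:1\le t\le L+1\}$, and call the other agents passengers. If there are fewer than $2k$ passengers, use grants only, which take at most $n=O(k\log(2n/k))$ rounds.

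Otherwise split the passengers into two halves of size at least $k$. Let $R_1=\emptyset$, and let $R_2,\dots,R_L$ be the intersections of the schedule's queries with the two halves. Each $R_t$ misses at least $k$ passengers. Every nonempty set of at most $k$ passengers meets some $R_t$ exactly once.

Put $\lambda=\lceil\log\lceil n/k\rceil\rceil$, and let $\Delta=O(k\log(2n/k))$ bound the total length of Stages 2 and 3 below.

*Stage 1: election.* Run the following rounds until the first success. The selected agent is the *leader*.

- (i) The queries $R_t\cup(Z\setminus\{b_t,b'_t\})$, for $t=1,\dots,L$.
- (ii) $\Delta$ jam rounds.
- (iii) Singleton queries for $b_1,b'_1,\dots,b_L,b'_L,b_{L+1}$, in this order. A sentinel that hears a failure in its own round transmits forever.

A success does occur. If no sentinel is active, it occurs in (i). If only $b'_{L+1}$ is active among the sentinels, it occurs in round 1. Otherwise it occurs by the end of (iii).

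Let $C$ be the set of agents that are outside the successful query and were not called earlier in (iii). All pending agents lie in $C$. Put $E=\{b_t,b'_t\}$ if the success was in round $t$ of (i), and $E=\{b_{L+1},b'_{L+1}\}\cap C$ otherwise. Fix $D$ with $E\subseteq D\subseteq C$ and $|D|=k$.

*Stage 2: search.* Split $C\setminus D$ into at most $k$ groups of size at most $\lceil n/k\rceil$. In a *probe* of a set, its members and the leader transmit. The probe is *negative* if the round is a success, and *positive* otherwise. A set with a negative probe is deleted from its group.

While $r\ge4$ and some group is nonempty, probe the first nonempty group. If the probe is positive, perform a binary search in that group:

1. Probe the first half of the current set. Keep it if the probe is positive, and keep the second half otherwise. Continue until one agent $x$ remains.
2. Add jam rounds so that the search takes exactly $\lambda$ rounds.
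3. Make a round *reserved* for $x$, in which only $x$ transmits, and delete $x$ from its group.

A failure in a reserved round is compatible with no configuration. The stage ends with $\lambda+1$ jam rounds.

*Stage 3: completion.* If $r\le3$, apply Lemma 8. Otherwise all candidates lie in $D$, and we use grants.

Stage 2 has at most $k$ negative group probes and at most $k$ searches. So Stages 2 and 3 take $O(k(\lambda+1)+\log n)$ rounds, which justifies the choice of $\Delta$.

**Theorem 5.1.** *For all $2\le k\le n$, the channel without collision detection has an adaptive $(n,k)$-AE with latency $O(k\log(2n/k))$. This is optimal up to a constant factor, even among algorithms that are not equilibria.*

*Proof.* Optimality is Lemma 2. For $k=3$, use Lemma 8.

For $k=2$, agents follow the words of `Pair_Code` until the first success, after which the remaining agent transmits. An agent that hears no success by the end of its word transmits forever. Along the history of failures, a deviation of $i$ begins with some word $w_j$. If $j=i$, it cannot help. If $j\neq i$, then $i$ is never selected in $\{i,j\}$.

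Let $k\ge4$. The latency is $O(L+\Delta)$. By Lemmas 7 and 8, it remains to deter flips outside jam rounds in Stages 1 and 2.

*Flips in Stage 1.* For round $t$ of (i), complete each of the following triples to size $k$ with passengers outside $R_t$.

- If $i$ skips, take $\{i,b_t,b'_t\}$. The honest run selects $i$ in round $t$.
- If $i$ joins, take $\{i,b,b_{L+1}\}$ with $b\in\{b_t,b'_t\}\setminus\{i\}$. The honest run elects $b_{L+1}$ in round $t$ and selects $i$ by round $t+\Delta$. Under $\sigma$, all rounds up to $L+\Delta$ are collisions.

A skip in (iii) gives up a certain selection. If $i$ joins the round of $z$, complete $\{i,z,b_{L+1},b'_{L+1}\}$ with passengers. This configuration is compatible, and after the join $z$ transmits forever.

*Compatible configurations in Stage 2.* Let $v$ be the leader of some compatible configuration, and let $F$ be the set of agents selected in reserved rounds so far. During a search or its reserved round, let $x$ be any member of the current set. At a group probe, let $x$ be $i$ or any member of the group. Since $r\ge4$, we can complete

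$$\{v\}\cup F\cup E\cup\{i,x\}$$

with agents of $D$ to a configuration $K(x)$ of size $k$.

This configuration is compatible. In Stage 1, the pair of sentinels defining $E$ collides in all earlier rounds of (i), and $v$ is alone in the successful query. In Stage 2, no set with a negative probe meets $K(x)$, while every set with a positive probe contains $x$ or a member of $F$.

*Flips in Stage 2.* There are three cases.

*Case 1: a flip in the round reserved for $x$.* A skip gives up a certain selection. A join causes a failure in $K(x)$, after which everybody transmits forever.

*Case 2: $i$ skips a group probe in round $\tau$.* In $K(i)$, the honest run selects $i$ in round $\tau+\lambda+1$. Under $\sigma$ the probe is negative, and the leader transmits in all rounds from $\tau$ to $\tau+\lambda+1$.

*Case 3: $i$ joins a probe, or skips a probe within a search.* Let $x$ be the agent at which the search would end if, from this round on, probes were positive exactly when $\sigma$ transmits. Then $x\ne i$, and $x$ belongs to precisely the positive ones among these probes. So in $K(x)$, the run under $\sigma$ produces exactly these answers.

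If $\sigma$ transmits in the round reserved for $x$, that round fails and $i$ is never selected. Suppose it does not transmit there.

- If the flip was a skip, the honest run on $K(x)$ selects $i$ in that same round. So $K(x)$ is worsening.
- If the flip was a join, use $K(i)$ for a group probe, and $K(y)$ with $y$ in the second half for a probe within a search. No honest agent lies in the probed set, so the same answers occur. The round reserved for $x$ is now silent, and everybody transmits forever. $\square$

## 6 Analysis of Algorithm `Sentinel_Chain` – Proof of Theorem 3.1

**Lemma 9.** *Suppose $\sigma$ differs from $s_i$ in a ladder. Then either $i$ is a sentinel and $\sigma$ is futile, or $G\cup\{i\}$ is a witness for some set $G$ of two sentinels.*

*Proof.* Consider the first round of the ladder in which $\sigma$ differs from $s_i$. If $i$ is a sentinel, we may assume that this round precedes its exit round.

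Let $G$ be two sentinels other than $i$. The honest run on $G\cup\{i\}$ selects nobody before the first exit round of one of these three agents, because at least two of them transmit in every round of type (c) or (d). We use this in Cases 1–4.

*Case 1: the exit round of $z_p$, for odd $p\le2L+1$.* If $i\ne z_{p+1}$, take $G=\{z_p,z_{p+1}\}$. The join leaves $z_p$ pending, and the next round creates a deadlock. If $i=z_{p+1}$, take $G=\{z_p,z_{p+2}\}$. The honest run selects $i$ in the next round, in which $z_p$ now transmits.

*Case 2: round (b), (c) or (d) of period $t$, with $i\notin R_t\cup Z$.* Take $G=\{z_{2t},z_{2t+2}\}$. The honest run selects $z_{2t}$ in (b), $z_{2t+2}$ in (c), and $i$ in (d).

- If $i$ first joins (b), both sentinels collide in (c) and in (d).
- If $i$ first joins (c), then $z_{2t+2}$ stays pending and transmits in (d).
- If $i$ first skips (d), it is not selected there.

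*Case 3: round (b) or (c) of period $t$, with $i\in R_t\cup Z$.* Take $G=\{z_{2t-1},z_{2t}\}$. The honest run selects $i$ in (c). Under $\sigma$, either $i$ joins (b), so that $z_{2t}$ transmits in (c), or it skips (c).

*Case 4: round (d) of period $t$, with $i\in R_t\cup Z$ and $i\ne z_{2t+1}$.* Take $G=\{z_{2t},z_{2t+1}\}$. In the honest run $z_{2t}$ leaves in (b), the other two collide in (c), and $i$ is selected in (d). This is the round that $\sigma$ skips.

*Case 5: round (d) of period $t$, with $i=z_{2t+1}$.* Whenever $i$ is pending in this round, it has just collided in (c) with another agent, who also transmits in (d). So $i$ cannot be selected in (d). The honest run selects it in the next round, and hence $\sigma$ is futile.

*Case 6: one of the last three rounds.* Let $G$ be the two keys. They collide in all rounds of type (c) and (d), so all of $G\cup\{i\}$ is pending when the roll call starts. The set chosen in the proof of Lemma 3 is contained in $G$, so $G\cup\{i\}$ is a witness. $\square$

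**Lemma 10.** *If $\sigma$ differs from $s_i$ in a grid, then it is futile or has a witness $A$ with $2\le|A|\le5$.*

*Proof.* As before, assume that the first difference precedes the exit round of $i$. We distinguish cases by where it lies.

*Case 1: $i$ skips round $t$ of part (I).* Take $A=\{i,\alpha^1_{x_t},\alpha^2_{x_t},\beta^1_{y_t},\beta^2_{y_t}\}$. Every earlier cell differs from $(x_t,y_t)$ in some coordinate, so at least two of the four sentinels collide in every earlier round. The honest run selects $i$ in round $t$.

*Case 2: $i$ joins round $t$ of part (I).* Members of $Y$ transmit throughout (I), so $i\notin Y$.

Suppose first that $\sigma$ also differs from $s_i$ in part (II). Since $i$ is a passenger of that ladder, Lemma 9 gives a witness $G\cup\{i\}$ for it, with $G\subseteq Y$. The two members of $G$ collide throughout (I), whatever $i$ does. So both runs enter (II) with $G\cup\{i\}$ pending, and this set is a witness for the grid.

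Suppose now that $\sigma$ agrees with $s_i$ throughout (II). Choose $c$ with $i\notin X^c$, and take

$$A=\{i,\;z_7,\;\alpha^c_{x_t},\;\beta^c_{y_t}\}.$$

Let $u$ be the round of (II) whose query is $P\cup X^{3-c}\cup Y$. It lies in period $c$, and it contains $i$ and $z_7$ but no other member of $A$. The honest run selects $z_7$ in round $t$, and therefore selects $i$ by round $u$.

Under $\sigma$, agent $z_7$ collides with $i$ in round $t$. In every other round of (I) it collides with $\alpha^c_{x_t}$ or $\beta^c_{y_t}$. Each round of (II) before $u$ is either an exit round in which no member of $A$ transmits, or a round in which $\alpha^c_{x_t}$ and $\beta^c_{y_t}$ both transmit. Hence all of $A$ is pending in round $u$, where $z_7$ transmits. So $A$ is a witness.

*Case 3: the first difference is in (II).* By Lemma 9, either $\sigma$ is futile or the ladder has a witness $G\cup\{i\}$ with $G\subseteq Y$. The two members of $G$ collide throughout (I), so this set is also a witness for the grid.

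*Case 4: the first difference is in (III).* Lemma 3 gives a witness of size two or three for the roll call. Add the two keys. They collide throughout (I), and by Lemma 5(ii) exactly the witness remains pending after (II). $\square$

*Proof of Theorem 3.1.* For $k=2$ the claim follows from Lemma 4, so let $k\ge3$. By Lemma 6, Algorithm 1 needs $O(k+\log n+\sqrt T)$ sentinels and has length at most $T+O(k+\log n+\sqrt T)$. If $n$ is too small, the roll call of $[n]$ meets the latency bound. It is an $(n,k)$-AE because Lemma 3 provides witnesses of every size from $3$ to $n$. We may therefore assume that Algorithm 1 is used.

*Every configuration is resolved.* By Lemmas 1 and 6, at most $k-2(W-1)\le4$ agents are pending after step 2. If the ladder of step 3 starts with at most one pending sentinel, it resolves them, by Lemmas 1 and 5(i).

Otherwise at most $k-2W$ of them are passengers. For odd $k$ this is at most one agent, who is selected by the ladder's last round. For even $k$ it is at most two agents, and `Pair_Code` resolves them.

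*The algorithm is an equilibrium.* Let a deviation $\sigma$ of $i$ have an improving configuration. Consider the first block in which $\sigma$ differs from $s_i$, counting each grid of the chain as one block. Then $i$ is not retired before this block, and $\sigma$ is not futile in it.

If the block is the initial roll call, Lemma 3 gives a witness of size exactly $k$ inside $D\cup\{i\}$. This is a worsening configuration.

Otherwise, let it be the $j$-th block after the initial roll call. It has a witness $A$ with

$$2\le|A|\le k-2(j-1).$$

Indeed:

- for a grid, $j\le W-1$, the right side is at least $5$, and Lemma 10 applies;
- for the ladder, $j=W$, the right side is at least $3$, and Lemma 9 applies;
- for `Pair_Code`, $j=W+1$ and the right side is $2$. Lemma 4 applies because at most two agents ever enter this block.

Add to $A$ the keys of the $j-1$ preceding blocks. Then add agents of $D$ until the set has exactly $k$ elements. In this configuration, the initial roll call selects exactly the added agents of $D$. By Lemma 5(ii), each of the next $j-1$ blocks selects exactly its own keys.

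So block $j$ starts with exactly $A$ pending, both in the honest run and under $\sigma$. Since $A$ is a witness and all honest latencies are finite, the configuration is worsening.

Finally, every query is given explicitly in terms of $S$ and $S_4$, so the construction takes polynomial time. $\square$

## 7 Other related work

Fiat et al. [2007] began the study of selfish contention resolution, and used persistent transmission after a deadline as a threat. Christodoulou et al. [2014] added transmission costs, and Christodoulou et al. [2016] considered agents that receive only acknowledgments. These works concern randomized strategies and Nash equilibria.

Two standard devices appear in Section 5.2. Transmitting together with a known leader, in order to tell silence from collision, is the echo technique of Kowalski and Pelc [2004]. Binary search inside groups of size about $n/k$ goes back to Hwang [1972].

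## 8 Discussion and further directions

Without collision detection, requiring an adversarial equilibrium changes the optimal latency by at most a constant factor, for both non-adaptive and adaptive agents. In the non-adaptive game the factor tends to $1$ when $k$ and $n/k$ grow. We do not know whether it tends to $1$ for every fixed $k$.

Our worsening configurations contain specific sentinels and are rare. This suffices for AE, but it need not deter an agent that minimizes expected latency under a uniform prior. Efficient deterministic equilibria for such agents are a natural next goal.

Two further questions remain. Can Theorem 4.1 be strengthened so that the improving and worsening configurations have equal size? Does Theorem 5.1 hold when selected agents must switch off?
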